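\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[A short proof of a stabilization theorem]{A short proof of a feedback stabilization theorem for unbounded systems in Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ generate a contraction semigroup on a Banach space $X$, and let $B$ and $C$ be $L^1$-admissible control and observation operators. Suppose that, for small $\mu>0$, the operator $A-\mu BC$ is a generator on the domain $\{y\in D(A): BCy\in X\}$. Ammari, El Alaoui and Ouzahra proved that the system $\dot y=Ay-\mu BCy$ is exponentially stable for small $\mu>0$ under three further hypotheses: joint admissibility of $B$ and $C$, an observability inequality, and a Lipschitz-type condition on the duality pairing. We give a shorter proof, which does not need joint admissibility. It rests on the fact that an $L^1$-admissible $B$ is bounded on the inputs that it sends into $X$. The whole comparison of the free and closed-loop trajectories then becomes a single inequality, obtained from Duhamel's formula in $X$. An application to bilinear systems and a transport example are included.
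\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This note concerns the system with input $u$ and output $Cy$
\begin{equation}\label{SL}
\dot y(t)=Ay(t)+Bu(t),\qquad y(0)=y_0\in X.
\end{equation}
The operator $A$ generates a $C_0$-semigroup of contractions $S(t)$ on a real or complex Banach space $X$. We write $X_1$ for $D(A)$ with the graph norm and $X_{-1}$ for the extrapolation space of $A$. The data are $B\in\mathcal L(U,X_{-1})$ and $C\in\mathcal L(W,U)$, where $U$ and $W$ are Banach spaces and $X_1\hookrightarrow W\hookrightarrow X$. The feedback $u=-\mu Cy$, with gain $\mu>0$, gives
\begin{equation}\label{SF}
\dot y(t)=Ay(t)-\mu BCy(t),\qquad y(0)=y_0.
\end{equation}
When $\mathcal B=BC$, a switching control leads to the same equation from the bilinear system
\begin{equation}\label{S}
\dot y(t)=Ay(t)+v(t)\mathcal By(t),\qquad y(0)=y_0.
\end{equation}

The idea of deducing decay from an observability property of the free system, by comparing free and controlled trajectories, is classical; see for instance Haraux \cite{har}. Liu, Liu and Rao \cite{llr} studied small, bounded, non-dissipative perturbations of skew-adjoint generators. Ammari, El Alaoui and Ouzahra \cite[Theorem 1]{aeo} extended earlier work of Ouzahra to unbounded $B$ and $C$ in an arbitrary Banach space. They proved exponential stability of \eqref{SF} for small gains under six hypotheses $(h_1)$--$(h_6)$, recalled in Section 2. El Alaoui and Ouzahra \cite{eo} then adapted that proof to Desch--Schappacher perturbations in Hilbert space.

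More recently, Chorfi and Ouzahra \cite{co} treated nonnegative self-adjoint Miyadera--Voigt damping in Hilbert space. Their small-gain argument is short. Like ours, it ends with a norm bound at a single time and gives a first-order decay rate. It relies on the inner product and on positivity, so it does not cover the theorem of \cite{aeo}. They also cite a small-gain result for Miyadera--Voigt perturbations in Banach space (reference [18] of \cite{co}), which we have not consulted. We claim no novelty for that special case.

Our purpose is to give a simpler proof of the full theorem of \cite{aeo}. The original proof is set in the framework of Weiss--Staffans perturbations \cite{abe}. It uses the variation of constants formula in $X_{-1}$ and the joint admissibility hypothesis $(h_4)$. It estimates separately the output, the state, and their distances from the free ones, and then combines time-shifted versions of these estimates in a recursion.

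We keep from \cite{aeo} the energy inequality and the comparison with the free trajectory. The simplification comes from the implication
\[
Bu\in X\quad\Longrightarrow\quad \|Bu\|_X\le M\|u\|_U,
\]
valid for every $L^1$-admissible $B$. The well-posedness hypothesis of \cite{aeo} forces $BCy(t)\in X$ along classical solutions. The feedback term is therefore an ordinary $X$-valued forcing term, controlled pointwise by the output. As a result, $(h_4)$ is not needed, and the extrapolation space appears in one line of the proof only. The separate estimates become one inequality in one norm, and no recursion is required.

The implication itself is a simple consequence of known facts. Weiss \cite{wei} showed that $L^1$-admissible operators are bounded when $X$ is reflexive, and Maragh, Bounit, Fadili and Hammouri \cite{mar} described them in general through Favard spaces. A resolvent bound that also yields the implication is recalled in the preliminaries of \cite{aeo}. Our contribution is to apply it along the closed-loop trajectory.

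Section 2 contains the hypotheses, the theorem and its proof, followed by two complements that the proof does not use. Section 3 treats the bilinear system \eqref{S} and a transport equation.

\section{The main results}

\subsection{Preliminaries on linear semigroups}

We write $\|\cdot\|$ for the norms of $X$ and $X^*$. Apart from the closed graph theorem and Fubini's theorem, we need only the following textbook facts \cite{eng,paz}.

\begin{itemize}
\item For $y\in X$, the duality set
\[
J(y)=\{y^*\in X^*:\ \langle y,y^*\rangle=\|y\|^2=\|y^*\|^2\}
\]
is nonempty. Since $S(t)$ is contractive, $\re\langle Ay,y^*\rangle\le0$ for all $y\in D(A)$ and all $y^*\in J(y)$.

\item The semigroup $S(t)$ restricts to a $C_0$-semigroup on $X_1$ and extends to a $C_0$-semigroup $S_{-1}(t)$ on $X_{-1}$. For $\lambda>0$, the operator $R_\lambda=\lambda(\lambda-A)^{-1}$ commutes with $A$, belongs to $\mathcal L(X,X_1)$, and is a contraction on $X$ and on $X_1$. On both spaces, $R_\lambda\to I$ strongly as $\lambda\to\infty$.

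\item If $w\in C^1([0,T];X)\cap C([0,T];X_1)$ and $f=\dot w-Aw$, then Duhamel's formula holds:
\begin{equation}\label{duh}
w(t)=S(t)w(0)+\int_0^tS(t-s)f(s)\,ds.
\end{equation}
\end{itemize}

\subsection{The stabilization results}

Set
\[
D=\{y\in D(A):\ BCy\in X\},
\]
and let $K:D(A)\to X$ be any linear map that agrees with $BC$ on $D$. In \cite{aeo}, $K$ is the operator ${}_X(BC)$, the component of $BC$ in $\mathfrak X$ for an algebraic direct sum $\mathfrak X\oplus\mathfrak X_{-1}$ with $\mathfrak X\subset X$ and $\mathfrak X_{-1}\cap X=\{0\}$. This operator agrees with $BC$ on $D$, since a vector of $X$ has no component in $\mathfrak X_{-1}$.

The hypotheses below are those of \cite{aeo}, with the same numbering. The constants satisfy $\alpha_1,T,M,\delta>0$ and $k_1,k_2\ge0$.

\medskip
$(h_1)$ \emph{Well-posedness.} For every $\mu\in(0,\alpha_1)$, the operator $A_\mu=A-\mu BC$ with domain $D$ generates a $C_0$-semigroup $S_\mu(t)$ on $X$.

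\medskip
$(h_2)$ \emph{Admissibility of $B$.} For every $u\in L^1(0,T;U)$, the following integral belongs to $X$, and
\[
\Big\|\int_0^TS_{-1}(T-s)Bu(s)\,ds\Big\|\le M\int_0^T\|u(s)\|_U\,ds.
\]

$(h_3)$ \emph{Admissibility of $C$.} For every $x\in D(A)$,
\[
\int_0^T\|CS(t)x\|_U\,dt\le M\|x\|.
\]

$(h_5)$ \emph{Observability.} For every $x\in D(A)$ and any choice of $z^*(t)\in J(S(t)x)$,
\[
\int_0^T\re\langle KS(t)x,z^*(t)\rangle\,dt\ge\delta\|S(T)x\|^2.
\]

$(h_6)$ \emph{Regularity of the pairing.} For all $y,z\in D(A)$ there are $y^*\in J(y)$ and $z^*\in J(z)$ such that $|\langle Ky,y^*\rangle-\langle Kz,z^*\rangle|\le E(y,z)$, where
\begin{align*}
E(y,z)={}&k_1\big(\|y\|+\|Cy\|_U+\|z\|+\|Cz\|_U\big)\|y-z\|\\
&+k_2\big(\|y\|+\|z\|\big)\|C(y-z)\|_U.
\end{align*}

Remark \ref{choice} shows that, under $(h_6)$, the integrand in $(h_5)$ is continuous and independent of the choice of $z^*(t)$. The remaining hypothesis $(h_4)$ of \cite{aeo} asks that the input-output map of \eqref{SL} be bounded on $L^1(0,T;U)$. We do not assume it.

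\begin{theorem}\label{main}
Assume $(h_1)$, $(h_2)$, $(h_3)$, $(h_5)$ and $(h_6)$, and put
\[
c=6M(1+M)^3,\qquad k=(1+T)k_1+k_2,\qquad
\alpha=\min\Big\{\alpha_1,\frac{\delta}{c(k+\delta)}\Big\}.
\]
Then, for every $\mu\in(0,\alpha)$,
\begin{equation}\label{bound}
\|S_\mu(T)\|^2\le\frac{1+2c(k+\delta)\mu^2}{1+2\delta\mu}<1.
\end{equation}
In particular, the system \eqref{SF} is exponentially stable.
\end{theorem}

\begin{proof}
Fix $\mu\in(0,\alpha)$ and $y_0\in D$ with $\|y_0\|=1$. Let $y(t)=S_\mu(t)y_0$ and $z(t)=S(t)y_0$. By the closed graph theorem, the inclusion of $D$, with the graph norm of $A_\mu$, into $X_1$ is continuous. Hence both $y$ and $z$ belong to $C^1([0,T];X)\cap C([0,T];X_1)$. On this space we use the norm
\[
N(w)=\max_{0\le t\le T}\|w(t)\|+\int_0^T\|Cw(t)\|_U\,dt.
\]

\emph{Step 1: the feedback term.} Let $u\in U$ be such that $Bu\in X$. Applying $(h_2)$ to the input $h^{-1}\mathbf 1_{[T-h,T]}\,u$ gives
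\begin{equation}\label{key}
\|Bu\|=\lim_{h\downarrow0}\Big\|\frac1h\int_0^hS(s)Bu\,ds\Big\|\le M\|u\|_U.
\end{equation}
Since $y(t)\in D$, we obtain $\|\dot y-Ay\|=\mu\|BCy\|\le\mu M\|Cy\|_U$.

\smallskip
\emph{Step 2: the comparison.} Every $w$ in the above space satisfies, with $f=\dot w-Aw$,
\begin{equation}\label{N}
N(w)\le(1+M)\Big(\|w(0)\|+\int_0^T\|f(s)\|\,ds\Big).
\end{equation}
Indeed, if $f\in C([0,T];X_1)$, then $C$ passes under the integral in \eqref{duh}, and \eqref{N} follows from contractivity, $(h_3)$ and Fubini's theorem. In general, apply this case to $R_\lambda w$, whose forcing term is $R_\lambda f$, and use that $R_\lambda w\to w$ in $C([0,T];X_1)$.

Taking $w=z$ and $w=y-z$ in \eqref{N}, and using Step 1, we get
\[
N(z)\le1+M,\qquad N(y-z)\le\mu M(1+M)N(y).
\]
Since $\mu<1/c$, we have $\mu M(1+M)\le\frac12$. The triangle inequality then gives $N(y)\le2(1+M)$, and therefore
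\begin{equation}\label{close}
\big(N(y)+N(z)\big)N(y-z)\le c\mu.
\end{equation}

\emph{Step 3: the energy.} For each $t$, let $y^*(t)$ and $z^*(t)$ be given by $(h_6)$ for the pair $y(t),z(t)$. The function $\|y\|^2$ is Lipschitz on $[0,T]$, and
\[
s\mapsto\|y(s)\|^2-2\re\langle y(s),y^*(t)\rangle
\]
has a minimum at $s=t$. Hence, for almost every $t$, dissipativity and $(h_6)$ give
\begin{align*}
\frac{d}{dt}\|y\|^2=2\re\langle\dot y,y^*\rangle
&\le-2\mu\re\langle Ky,y^*\rangle\\
&\le-2\mu\re\langle Kz,z^*\rangle+2\mu E(y,z).
\end{align*}
By \eqref{close} and the definition of $N$, we have $\int_0^TE(y,z)\,dt\le kc\mu$ and $\|z(T)\|^2\ge\|y(T)\|^2-c\mu$. Integrating and using $(h_5)$, we find
\begin{align*}
\|y(T)\|^2&\le1-2\mu\delta\|z(T)\|^2+2kc\mu^2\\
&\le1-2\mu\delta\|y(T)\|^2+2c(k+\delta)\mu^2.
\end{align*}
As $D$ is dense in $X$ and $c(k+\delta)\mu<\delta$, this is \eqref{bound}. A $C_0$-semigroup whose norm is less than $1$ at some time is exponentially stable.
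\end{proof}

Estimate \eqref{N} is the standard one behind the Miyadera--Voigt perturbation theorem \cite{miy,voi}, and the identity for $\frac{d}{dt}\|y\|^2$ is Kato's lemma \cite{kat}. Their proofs were included so that the argument above is complete.

The following consequence of \eqref{key} explains why the theory of Weiss--Staffans perturbations can be avoided.

\begin{corollary}\label{domain}
Under $(h_1)$ and $(h_2)$, one has $D=D(A)$, so that $K=BC$ on $D(A)$ and $K\in\mathcal L(X_1,X)$. If $(h_3)$ also holds, then
\[
\int_0^T\|KS(t)x\|\,dt\le M^2\|x\|,\qquad x\in D(A),
\]
so $\mu K$ is a Miyadera--Voigt perturbation of $A$ for $0<\mu<M^{-2}$.
\end{corollary}

\begin{proof}
For $\lambda\ge1$ and $y\in D(A)$, contractivity gives $\|y\|+\|Ay\|\le3\|(\lambda-A)y\|$. By \eqref{key}, there is thus a constant $\kappa$ such that
\[
\|BCy\|\le\kappa\|(\lambda-A)y\|,\qquad y\in D,\quad\lambda\ge1.
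\]
If $y_n\in D$ and $y_n\to y$ in $X_1$, then $BCy_n$ is Cauchy in $X$ and tends to $BCy$ in $X_{-1}$, so $y\in D$. Thus $D$ is closed in $X_1$.

Choose $\mu\in(0,\alpha_1)$ with $\mu\kappa\le\frac13$, and then $\lambda\ge1$ in the resolvent set of $A_\mu$. The subspace $Y=(\lambda-A)D$ is closed in $X$. Every $x\in X$ can be written as $x=x_0+\mu BCy$, with $y\in D$ and $x_0=(\lambda-A)y\in Y$. Then $\|x-x_0\|\le\frac13\|x_0\|$, whence $\|x-x_0\|\le\frac12\|x\|$. Riesz's lemma gives $Y=X$, that is, $D=D(A)$. The other assertions follow from \eqref{key} and $(h_3)$.
\end{proof}

\begin{remark}\label{choice}
Under $(h_6)$, the number $\re\langle Ky,y^*\rangle$ does not depend on $y^*\in J(y)$. To see this, let $y,v\in D(A)$ and $\varphi,\psi\in J(y)$. For $h>0$, let $y_\pm^*$ be given by $(h_6)$ for the pair $y\pm hv$. By $(h_6)$ and the linearity of $K$, we have $\langle Ky,y_+^*-y_-^*\rangle=O(h)$ as $h\downarrow0$. The monotonicity of $J$ gives $\re\langle v,\varphi\rangle\le\re\langle v,y_+^*\rangle$ and $\re\langle v,y_-^*\rangle\le\re\langle v,\psi\rangle$. Therefore
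\[
\re\langle v,\varphi-\psi\rangle\le\re\langle v,y_+^*-y_-^*\rangle\le2\|y\|\,\|v-Ky\|+O(h).
\]
Let $h\downarrow0$, and then let $v\to Ky$ in $X$. This gives $\re\langle Ky,\varphi-\psi\rangle\le0$, and equality follows by symmetry.

By $(h_6)$ again, the resulting function of $y$ is continuous on $X_1$. So no question of measurability arises in $(h_5)$, and it is enough to check $(h_5)$ for one choice of $z^*(t)$.
\end{remark}

\section{Applications}

\subsection{Stabilization of unbounded bilinear systems}

With the control
\begin{equation}\label{switch}
v(t)=-\mu\,\mathbf 1_{\{\mathcal By(t)\ne0\}},
\end{equation}
the system \eqref{S} becomes $\dot y=Ay-\mu\mathcal By$. We recover the Miyadera--Voigt case of \cite{aeo}.

\begin{corollary}\label{bil}
Let $\mathcal B\in\mathcal L(X_1,X)$, and assume $(h_3)$, $(h_5)$ and $(h_6)$ with $U=X$ and $C=K=\mathcal B$. Then the control \eqref{switch} exponentially stabilizes \eqref{S} for all sufficiently small $\mu>0$.
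\end{corollary}

\begin{proof}
We may assume $M\ge1$. Take $W=X_1$ and let $B$ be the inclusion of $X$ into $X_{-1}$. Then $(h_2)$ holds and $D=D(A)$. The Miyadera--Voigt theorem \cite[Corollary III.3.16]{eng} states that $A+P$ is a generator on $D(A)$ whenever $P\in\mathcal L(X_1,X)$ and $\int_0^T\|PS(t)x\|\,dt\le\theta\|x\|$ on $D(A)$ for some $\theta<1$. Hence $(h_1)$ holds with $\alpha_1=1/M$, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
In the Desch--Schappacher setting, where $U=W=X$ and $C=I$, hypotheses $(h_1)$ and $(h_2)$ force $B\in\mathcal L(X)$. Indeed, \eqref{key} gives $\|By\|\le M\|y\|$ on the dense subspace $D$, and $B$ is continuous from $X$ to $X_{-1}$. This sharpens the observation in \cite{eo} that the domain condition in $(h_1)$ excludes natural examples.
\end{remark}

\subsection{An example}

\begin{example}
Let $\mathbb T=\mathbb R/\mathbb Z$, and let $b\in L^1(\mathbb T)$ be real with $\beta=\int_{\mathbb T}b>0$. The function $b$ may be unbounded and may change sign. On $X=L^1(\mathbb T)$, consider
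\[
y_t(\xi,t)=-y_\xi(\xi,t)+v(t)b(\xi)y(\xi,t).
\]
Here $S(t)$ is the translation group and $D(A)=W^{1,1}(\mathbb T)\hookrightarrow L^\infty(\mathbb T)$, so $\mathcal By=by$ defines an element of $\mathcal L(X_1,X)$. For $y\in D(A)$ and every $y^*\in J(y)$,
\[
\langle\mathcal By,y^*\rangle=\|y\|\int_{\mathbb T}b\,|y|.
\]
This gives $(h_6)$ with $k_1=k_2=1$. By Fubini's theorem, $(h_3)$ and $(h_5)$ hold with $T=1$, $M=\max\{1,\|b\|_{L^1}\}$ and $\delta=\beta$. Corollary \ref{bil} therefore applies, and \eqref{bound} yields
\[
\|S_\mu(1)\|\le1-\beta\mu+O(\mu^2).
\]
Integration along characteristics gives $S_\mu(1)=e^{-\beta\mu}I$, as in the $L^2$ example with $b\ge0$ in \cite{co}. Thus the first-order term in \eqref{bound} cannot be improved in general.
\end{example}

\end{document}
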